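# A Direct Local Stability Proof for Extremum Seeking Control with a Decaying Excitation Amplitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained stability proof for the two extremum seeking control (ESC) schemes of Bhattacharjee and Subbarao, in which the excitation amplitude is driven to zero. The setting is local: a smooth, locally exponentially stable plant operates near a nondegenerate maximum, with small tuning parameters. One Lyapunov function handles both schemes and all the time scales, and no averaging or singular perturbation theorem is used. The original theorems need one correction, because their constants cannot be uniform as the initial amplitude tends to zero. We prove their three estimates for small initial amplitudes above an arbitrary positive lower bound, and we show that such a bound is necessary. We also prove an estimate that needs no lower bound, in which the integral of the amplitude replaces the elapsed time.

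## 1 Introduction

Extremum seeking control (ESC) tunes the reference of a plant toward the optimum of an unknown steady-state map, using the response to a periodic excitation. Local stability of the classical scheme was established by Krstic and Wang [1], and non-local results are due to Tan et al. [2]. An excitation of constant amplitude leaves a permanent oscillation, so several authors let the amplitude decay (Tan et al. [3], Wang et al. [4], Haring and Johansen [5]). Such loops can be degenerate at zero amplitude, where they may have a whole manifold of equilibria (Atta and Guay [6]). Bhattacharjee and Subbarao [7] proposed two schemes in which a measure of the gradient regulates the decay, and stated a practical convergence theorem for each.

**Motivation:** The only argument for these theorems that we know of is the sketch in [7]. It imports the averaging and singular perturbation results of Krstic and Wang [1]. It then adapts the two-time-scale framework of Teel et al. [8] to three time scales, and omits the required changes to the assumptions and the main theorem of [8].

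Direct arguments exist for other loops. Haring and Johansen [5] give a Lyapunov analysis of an observer-based controller with decaying parameters. Zhu and Fridman [9] treat static maps by a time-delay method. Karafyllis and Krstic [10] obtain an attracting periodic solution from a return map, logarithmic norms and a periodic change of variables. Their approach is the closest to ours, but their loop has a constant amplitude, no filters and no plant dynamics.

**Contribution:** We choose coordinates in which the error dynamics of the optimizer have a diagonally dominant mean, with remainders that stay under control as the amplitude vanishes. Stability then reduces to one scalar differential inequality. Beyond basic facts on differential equations, we use only the implicit function theorem and the linearization criterion for exponential stability.

The result is an estimate that is uniform in the initial amplitude (Theorem 1). It gives the theorems of [7] once that amplitude is bounded away from zero (Theorem 2). Without this restriction their conclusion is false (Theorem 3 and Section 4).

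**Organization:** Section 2 lists the assumptions, and Section 3 states the results. Section 4 shows by examples why the correction is needed, and Section 5 concludes. Theorems 1 and 3 are proved in the Appendix.

## 2 Preliminaries and problem formulation

We work in the setting of [1] and [7]. The plant, closed by a feedback law with a scalar reference $\theta$, is

$$
\dot x=f(x,\alpha(x,\theta)),\qquad y=h(x), \tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R$, and $f,\alpha,h$ are smooth.

**Assumption 1.** For every $\theta$, system (1) has exactly one equilibrium $l(\theta)$, and $l$ is smooth.

**Assumption 2.** These equilibria are locally exponentially stable, uniformly in $\theta$.

**Assumption 3.** The objective function $J=h\circ l$ satisfies $J'(\theta^\star)=0$ and $b:=-J''(\theta^\star)>0$ at some $\theta^\star$.

We translate the reference and the output so that $\theta^\star=0$ and $J(0)=0$. The states $\hat\theta,\eta$ below are then the variables $\tilde\theta,\tilde\eta$ of [7].

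The first scheme uses a Kalman filter estimate $|\hat J'|$ of the gradient magnitude. We allow this estimate to be any continuous signal on $[t_0,\infty)$, so the filter equations are not needed. The next assumption is the first half of Assumption 4 in [7]. It serves only to make the amplitude decay in that scheme.

**Assumption 4.** There is a constant $\epsilon_0$ such that $|\hat J'|\le\epsilon_0$ at all times, along all the solutions considered.

## 3 Main results

Fix any positive gains $K,L,H,\lambda$. They are denoted by $K',\omega_L',\omega_H',\lambda_i'$ in [7]. Fix also a locally Lipschitz function $g$ with $g(0)=0$ and $g(a)>0$ for $a>0$. Both schemes apply $\theta=\hat\theta+a\sin\omega t$ to (1), where

$$
\begin{aligned}
\dot{\hat\theta}&=\omega\delta K\xi,\\
\dot\xi&=\omega\delta L\big(-\xi+(y-\eta)\sin\omega t\big),\\
\dot\eta&=\omega\delta H(y-\eta),
\end{aligned} \tag{2}
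$$

$$
\dot a=-\omega\delta\epsilon\lambda\,g(a)\exp(-\gamma\chi),\qquad a(t_0)=a_0>0. \tag{3}
$$

The tuning parameters $\omega,\delta,\epsilon,\gamma$ are positive. The schemes differ only in the signal $\chi$:

- Scheme-1: $\chi=|\hat J'|$.
- Scheme-2: $\chi=|\xi|$.

Let $z=(\hat\theta,\xi,\eta)$. The *reduced system* is (2) with $a$ constant and $y=J(\hat\theta+a\sin\omega t)$. For small $a$ and $\delta$ it has a $(2\pi/\omega)$-periodic solution $z^p(t,a)=O(a)$, constructed in Proposition 1 of the Appendix. We use the error variables of [7] and the accumulated excitation $E$:

$$
\tilde x=x-l(\theta),\qquad \tilde z=z-z^p(t,a(t)),\qquad E(t)=\omega\delta\int_{t_0}^t a(t')\,dt'.
$$

**Theorem 1.** *Consider either scheme under Assumptions 1–3. There are positive constants $\Delta,k_1,\alpha_1,\kappa$, depending only on the plant, $g$ and the gains, with the following properties. Let $a_0,\delta,\omega,\epsilon\in(0,\Delta]$, $\gamma>0$, $t_0\ge0$ and $|(\tilde x(t_0),\tilde z(t_0))|\le\Delta$.*

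*(i) The solution exists for all $t\ge t_0$ and satisfies*

$$
|\tilde x(t)|\le k_1\exp(-\alpha_1(t-t_0))\,|\tilde x(t_0)|+k_1\omega, \tag{4}
$$

$$
|\tilde z(t)|\le k_1\exp(-\kappa E(t))\,|\tilde z(t_0)|+k_1(\omega+\epsilon). \tag{5}
$$

*(ii) For each $a\in(0,\Delta]$, no other $(2\pi/\omega)$-periodic solution of the reduced system is at any time within distance $\Delta$ of $z^p(t,a)$.*

*(iii) For scheme-1, add Assumption 4. For each $\bar\gamma>0$ there is a class $\mathcal{KL}$ function $\beta$, with $\beta(\cdot,0)$ the identity, such that all the above solutions with $\gamma\le\bar\gamma$ satisfy*

$$
0<a(t)\le\beta\big(a_0,\omega\delta\epsilon(t-t_0)\big). \tag{6}
$$

**Proof.** See Appendix A. ∎

**Theorem 2** (Theorems 1 and 2 of [7], corrected). *Consider scheme-1 under Assumptions 1–4 or scheme-2 under Assumptions 1–3. Fix $\bar\gamma>0$, and take $\Delta,k_1,\alpha_1,\kappa,\beta$ from Theorem 1. There is a constant $c_0>0$ with the following property. Given $\underline a\in(0,\Delta]$ and $\rho>0$, set*

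$$
k_2=k_1,\qquad \alpha_2=\tfrac12\kappa\underline a,\qquad \bar\omega=\min\{\Delta,c_0\rho\},\qquad \bar\epsilon=\min\{\Delta,c_0\underline a\rho\}.
$$

*Let $\delta\le\Delta$, $\omega\le\bar\omega$, $\epsilon\le\bar\epsilon$ and $\gamma\le\bar\gamma$. Then every solution with $a_0\in[\underline a,\Delta]$ and $|(\tilde x(t_0),\tilde z(t_0))|\le\Delta$ satisfies, for all $t\ge t_0\ge0$, the bound (6) and*

$$
|\tilde x(t)|\le k_1\exp(-\alpha_1(t-t_0))\,|\tilde x(t_0)|+\rho, \tag{7}
$$

$$
|\tilde z(t)|\le k_2\exp(-\alpha_2\omega\delta(t-t_0))\,|\tilde z(t_0)|+\rho. \tag{8}
$$

**Proof.** Put $s=\omega\delta(t-t_0)$, and choose $\Lambda$ with $\lambda g(a)\le\Lambda a$ on $[0,\Delta]$. By (3), $a\ge a_0(1-\Lambda\epsilon s)$. Hence $E\ge\frac12\underline a\min\{s,1/(2\Lambda\epsilon)\}$, and

$$
\exp(-\kappa E)\le\exp(-\alpha_2s)+\exp\Big(-\frac{\kappa\underline a}{4\Lambda\epsilon}\Big)\le\exp(-\alpha_2s)+\frac{4\Lambda\epsilon}{\kappa\underline a}.
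$$

Thus (4) and (5) give (7) and (8) with $\rho$ replaced by a fixed multiple of $\omega+\epsilon/\underline a$. For small $c_0$ this quantity is at most $\rho$. ∎

**Remark 1.** In [7], the bounds (6)–(8) are asserted for all $a_0$ in an interval $(0,\bar a)$, with constants and thresholds independent of $a_0$. Theorem 2 adds only the restriction $a_0\ge\underline a$. The bound $\underline a$ is arbitrary, so every small $a_0$ is covered, and only $\alpha_2$ and $\bar\epsilon$ depend on it. The sketch in [7] also obtains its decay rate with the amplitude frozen at $a_0$. In other respects Theorem 2 is stronger: $\bar\gamma$ is arbitrary, $\gamma$ needs no lower threshold, and the threshold for $\delta$ does not depend on $\rho$.

The next result shows that the optimizer cannot converge until enough excitation has accumulated. It is not needed for Theorems 1 and 2.

**Theorem 3.** *Consider either scheme under Assumptions 1–3. For each $\Delta'\in(0,\Delta]$ there is $c>0$ with the following property. For all $a_0,\delta,\omega,\epsilon\in(0,\Delta]$, $\gamma>0$ and $t_0\ge0$, some initial condition with $\tilde x(t_0)=0$ and $|\tilde z(t_0)|\le\Delta'$ gives $|\tilde z(t)|\ge c$ whenever $E(t)\le c$. For scheme-1, this initial condition does not depend on the gradient estimate.*

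**Proof.** See Appendix B. ∎

**Remark 2.** The statements in [7] take $\gamma\in(\underline\gamma,\bar\gamma)$ and formally allow $\underline\gamma=\bar\gamma$, in which case they assert nothing. We read them with a nonempty interval. Section 4 then shows that the statement for scheme-2 is false, and that the conclusion for scheme-1 fails whatever the estimator produces. The mechanism is familiar. Convergence slows down with the amplitude (Tan et al. [2]), and the loop has non-optimal equilibria at $a=0$ (Atta and Guay [6], and Remark 3 of [7]).

## 4 Illustrative examples

**Example-1:** This counterexample does not rely on Theorems 1–3. Apply scheme-2 to

$$
\dot x=-x+\theta,\qquad y=-x^2,
$$

which satisfies Assumptions 1–3. Suppose that (8) held uniformly in $a_0\in(0,\bar a)$, for initial errors in a ball of radius $\Delta_1$.

Choose $z_c=(\theta_c,0,-\theta_c^2)$ with $0<|z_c|<\Delta_1$. Take $\rho=|z_c|/2$ and fix an admissible tuning with $\delta$ small. Start at $t_0=0$ from $x=\theta_c$, $z=z_c$.

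For $a_0=0$ this point is an equilibrium of (1)–(3). By continuous dependence and $z^p=O(a)$, we have $\tilde z(t)\to z_c$ as $a_0\to0$, for each fixed $t$. So (8) gives $\frac12\le k_2\exp(-\alpha_2\omega\delta t)$ for every $t$, which is impossible.

**Example-2:** Now take any plant and either scheme covered by Theorem 2, and let $\Delta',c$ be as in Theorem 3. Suppose that (8) holds with $\rho\le c/2$ on the ball of radius $\Delta'$, for some tuning in the range of Theorem 1.

When $\omega\delta(t-t_0)=c/a_0$ we have $E(t)\le c$. Theorem 3 therefore gives $c\le k_2\Delta'\exp(-\alpha_2c/a_0)+c/2$, that is,

$$
\alpha_2\le\frac{a_0}{c}\ln\frac{2k_2\Delta'}{c}.
$$

Hence no pair $k_2,\alpha_2$ serves all small $a_0$. For fixed $k_2$, the rate in Theorem 2 has the best possible order in $\underline a$.

Next let $g(a)=a$, as in the simulations of [7], and let $\gamma\le\bar\gamma$. Step 5 of Appendix A gives $a(t)\le a_0\exp(-\lambda_0\omega\delta\epsilon(t-t_0))$ for a constant $\lambda_0>0$. Thus $E(t)\le a_0/(\lambda_0\epsilon)$ for all $t$.

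If $a_0/(\lambda_0c)\le\epsilon\le\Delta$, the solution of Theorem 3 has $|\tilde z(t)|\ge c$ forever, and (8) fails for every $k_2,\alpha_2$. So for this $g$, the threshold $\bar\epsilon$ also has the best possible order in $\underline a$.

## 5 Summary, conclusions, and future work

A single differential inequality gives local stability estimates for both schemes of [7], uniformly as the excitation amplitude vanishes. The estimates stated in [7] follow when the initial amplitude is bounded below, and they cannot hold uniformly without such a bound. Our analysis is local, so it does not explain the passage over local extrema seen in the simulations of [7]. That question is left for future work.

## Appendix A. Proof of Theorem 1

The devices used here are classical: continuation of periodic solutions (Hale [11]), the near-identity transformation of averaging and composite Lyapunov functions (Khalil [12, Chapters 10 and 11]), and diagonal dominance in the $\ell^1$ norm (Coppel [13]). Each is carried out in full. What we add is a scaling and a choice of coordinates that make them uniform as $a\to0$.

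Write $\tau=\omega t$ and $S=\sin\tau$. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend only on the plant, $g$ and the gains.

**Proposition 1.** *There is $r_0\in(0,1]$ such that, for $a,\delta\in(0,r_0]$, the reduced system has a $(2\pi/\omega)$-periodic solution $z^p=(\theta^p,\xi^p,\eta^p)$, smooth in $(t,a)$, with*

$$
|z^p|\le Ca,\qquad|\xi^p|\le Ca^2,\qquad|\partial_az^p|\le C. \tag{A.1}
$$

**Proof.** Write $J(\theta)=\theta^2j(\theta)$, where $j$ is smooth and $j(0)=-b/2$. The substitution $z=(a\zeta_1,a^2\zeta_2,a^2\zeta_3)$ gives

$$
\frac{d\zeta}{d\tau}=\delta\big(Ka\zeta_2,\ L(SG-\zeta_2),\ HG\big),\qquad G=(\zeta_1+S)^2j\big(a(\zeta_1+S)\big)-\zeta_3.
$$

This system is smooth for all real $a,\delta$, and its solutions are constant when $\delta=0$. So for $\zeta^0$ in a bounded set and small $a,\delta$, the solution with $\zeta(0)=\zeta^0$ exists on $[0,2\pi]$ and depends smoothly on $(\zeta^0,a,\delta)$.

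Let $\Phi(\zeta^0,a,\delta)$ be the mean of $(SG,\zeta_2,G)$ over $[0,2\pi]$ along this solution. If $\Phi=0$, then $\zeta(2\pi)=\zeta(0)$ and the solution is periodic. We compute

$$
\Phi(\zeta^0,0,0)=\Big(-\tfrac b2\zeta_1^0,\ \ \zeta_2^0,\ \ -\tfrac b2(\zeta_1^0)^2-\tfrac b4-\zeta_3^0\Big).
$$

This vanishes at $(0,0,-b/4)$, where its Jacobian is $\operatorname{diag}(-b/2,1,-1)$. The implicit function theorem gives periodic solutions $\zeta(\tau,a,\delta)$ that are smooth for $|a|,|\delta|\le r_0$. By compactness $\zeta$ and $\partial_a\zeta$ are bounded, and (A.1) follows. ∎

Let $r\le r_0$ be a small number, to be fixed in Step 4. The constants $C$ do not depend on $r$. Assume $a_0,\delta,\omega,\epsilon\le r$, and work on the maximal interval $[t_0,T)$ on which the solution exists and $|\tilde x|,|\tilde z|<r$.

Except on $J$, a prime now denotes the derivative with respect to $s=\omega\delta(t-t_0)$. Since $g(a)\le Ca$ on $[0,1]$, (3) and (A.1) give

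$$
0<a\le a_0,\qquad |a'|\le C\epsilon a,\qquad |\theta^p|+|\hat\theta|+|\theta|\le Cr. \tag{A.2}
$$

Norms of $C^1$ functions are locally Lipschitz, and relations involving their derivatives are meant almost everywhere.

**Step 1: Coordinates.** Define the diffeomorphism

$$
q(z)=\Big(\frac{2\hat\theta}K+\frac{2\xi}L,\ \ \frac\xi L,\ \ \frac{\eta-J(\hat\theta)}H\Big)
$$

of $\mathbb R^3$. With $\sigma=y-\eta$, system (2) becomes

$$
q'=\Big(2S\sigma,\ \ S\sigma-\xi,\ \ \sigma-\frac KHJ'(\hat\theta)\xi\Big). \tag{A.3}
$$

The function $q(z^p(t,a(t)))$ satisfies the same equations, with $z^p$ in place of $z$ and $\sigma^p=J(\theta^p+aS)-\eta^p$ in place of $\sigma$. The motion of $a$ adds a term that is $O(\epsilon a)$ by (A.1) and (A.2). Put

$$
e=q(z)-q(z^p),\qquad D=\operatorname{diag}(Kba/2,\ L,\ H),\qquad v=De,\qquad \vartheta=\hat\theta-\theta^p.
$$

Then $C^{-1}|\tilde z|\le|e|\le C|\tilde z|$, and

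$$
v_2=\xi-\xi^p,\qquad v_3=\eta-\eta^p-J(\hat\theta)+J(\theta^p),\qquad ba\vartheta=v_1-\frac{Kba}Lv_2=v_1+O(r|v|).
$$

The first component of $e$ is damped only at a rate proportional to $a$. We therefore need remainders that are small compared with $v$, and not merely with $e$.

Two differences must be estimated. First, $y=J(\hat\theta+aS)+O(|\tilde x|)$, and $J''=-b+O(r)$ on the relevant range. Hence

$$
\begin{aligned}
\sigma-\sigma^p&=\int_{\theta^p}^{\hat\theta}\!\!\int_0^{aS}J''(u_1+u_2)\,du_2\,du_1-v_3+O(|\tilde x|)\\
&=-Sv_1-v_3+O(r|v|+|\tilde x|).
\end{aligned}
$$

Second, $J'(\hat\theta)=O(r)$ and $\xi^p=O(a^2)$, so

$$
J'(\hat\theta)\xi-J'(\theta^p)\xi^p=J'(\hat\theta)v_2+O(a^2|\vartheta|)=O(r|v|).
$$

Subtracting the two copies of (A.3) now gives

$$
e'=-M(\tau)v+O(r|v|+|\tilde x|+\epsilon a), \tag{A.4}
$$

where $M$ and its mean over a period are

$$
M=\begin{bmatrix}2S^2&0&2S\\S^2&1&S\\S&0&1\end{bmatrix},\qquad
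\bar M=\begin{bmatrix}1&0&0\\\frac12&1&0\\0&0&1\end{bmatrix}.
$$

**Step 2: The optimizer.** The matrix $B(\tau)=\int_{\omega t_0}^{\tau}(M(u)-\bar M)\,du$ is bounded by an absolute constant, and $(\delta B)'=M-\bar M$. Put

$$
w=e+\delta Bv,\qquad m=Dw.
$$

Then $w=e+O(r|e|)$ and $m=v+O(r|v|)$. So for small $r$, $|w|$ is comparable to $|\tilde z|$ and $|m|$ is comparable to $|v|$.

By (A.2) and (A.4),

$$
v'=De'+\big((a'/a)v_1,\,0,\,0\big)=O(|v|+|\tilde x|+\epsilon a).
$$

Since $\delta\le r$, it follows that

$$
w'=e'+(M-\bar M)v+\delta Bv'=-\bar Mm+O(r|m|+|\tilde x|+\epsilon a).
$$

The matrix $D$ is positive and diagonal, so $m_i$ has the sign of $w_i$. Writing $\|\cdot\|$ for the $\ell^1$ norm, we obtain

$$
|w_i|'=-|m_i|+R_i,\qquad \sum_{i=1}^3|R_i|\le\tfrac12|m_1|+C\big(r\|m\|+|\tilde x|+\epsilon a\big). \tag{A.5}
$$

**Step 3: The plant.** An exponentially stable equilibrium of a $C^1$ autonomous system has a Hurwitz Jacobian [12, Corollary 4.3]. Let $A$ be this Jacobian for (1) at $\theta=0$. Let $P>0$ solve $PA+A^\top P=-I$, and put $U=(\tilde x^\top P\tilde x)^{1/2}$.

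The vector field in (1) vanishes at $x=l(\theta)$, so $\dot{\tilde x}=A\tilde x+O(r|\tilde x|+|\dot\theta|)$. Moreover,

$$
\dot\theta=\omega\delta K(\xi^p+v_2)+\dot aS+\omega a\cos\tau=O\big(\omega(a+\|m\|)\big).
$$

Hence, for small $r$ and some $\alpha_1>0$ depending only on $P$,

$$
(\omega\delta U)'=\dot U\le-\alpha_1U+C\omega(a+\|m\|). \tag{A.6}
$$

Since $a+\|m\|\le C$, integration gives (4) on $[t_0,T)$.

**Step 4: The Lyapunov function.** Replace $|\tilde x|$ by the comparable quantity $U$ in (A.5), and let $C_0$ serve as the constant in both (A.5) and (A.6). Set $\mu=(C_0+1)/\alpha_1$. Fix $r$ small enough for Steps 2 and 3 and for $C_0(1+\mu)r\le\frac14$. Define

$$
V=\|w\|+\mu\omega\delta U.
$$

Add the three relations (A.5) to $\mu$ times (A.6), and use $\omega\le r$. This gives

$$
V'\le-\tfrac14\|m\|-U+C(\omega+\epsilon)a\le a\big(-\kappa V+C(\omega+\epsilon)\big), \tag{A.7}
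$$

where $\kappa=\min\{Kb/8,\,L/4,\,H/4,\,1/\mu\}$. The second inequality uses $a,\omega,\delta\le1$.

Because $E'=a$, multiplying by $\exp(\kappa E)$ and integrating yields

$$
V(t)\le\exp(-\kappa E(t))\,V(t_0)+C(\omega+\epsilon).
$$

We have $|\tilde z|\le CV$ and $V(t_0)\le C(|\tilde z(t_0)|+\omega)$. Thus (4) and (5) hold on $[t_0,T)$ with a common constant $k_1\ge1$.

Take $\Delta=r/(4k_1)$. Under the hypotheses of the theorem, these bounds give $|\tilde x|,|\tilde z|\le3r/4$ on $[t_0,T)$. The state is bounded and the errors stay away from $r$, so $T=\infty$. This proves (i).

For the reduced system, Steps 1 and 2 hold without the terms $|\tilde x|$ and $\epsilon a$. Then (A.5) gives $\|w\|'\le-\kappa a\|w\|$. By the same continuation argument, a solution that starts within $\Delta$ of $z^p$ converges to $z^p$. If it is $(2\pi/\omega)$-periodic, it must equal $z^p$. This proves (ii).

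**Step 5: The amplitude.** We have $\chi\le X$ for a constant $X$. This is Assumption 4 for scheme-1, and it follows from $|\xi|\le|\xi^p|+r$ for scheme-2. For $\gamma\le\bar\gamma$, (3) therefore gives

$$
a'\le-\epsilon\lambda_0g(a),\qquad \lambda_0=\lambda\exp(-\bar\gamma X).
$$

Let $\beta(a_0,u)$ solve $\partial_u\beta=-\lambda_0g(\beta)$ with $\beta(a_0,0)=a_0$. This function is continuous. By uniqueness it is strictly increasing in $a_0$ and vanishes at $a_0=0$. It decreases to zero as $u\to\infty$, because $g>0$ on $(0,\infty)$. So $\beta$ is of class $\mathcal{KL}$, and scalar comparison gives $a\le\beta(a_0,\epsilon s)$. This proves (iii). ∎

## Appendix B. Proof of Theorem 3

Change three signs in $V$, and consider

$$
W=|w_1|-|w_2|-|w_3|-\mu\omega\delta U.
$$

By (A.5), (A.6) and the choices made in Step 4,

$$
W'\ge-\tfrac32|m_1|+|m_2|+|m_3|-\tfrac14\|m\|+U-Ca\ge-2|m_1|-Ca.
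$$

Since $|m_1|=Kba|w_1|/2\le Ca$, we get $W'\ge-Ca$.

Start from $\tilde x(t_0)=0$ and $e(t_0)=(d,0,0)$. The map $q^{-1}$ is Lipschitz on bounded sets, so some $d>0$ that is independent of $a_0$, $t_0$ and the tuning ensures $|\tilde z(t_0)|\le\Delta'$. As $B(\omega t_0)=0$, we have $W(t_0)=d$. Hence, for a constant $C_1$,

$$
C_1|\tilde z(t)|\ge W(t)\ge d-C_1E(t).
$$

The theorem follows with $c=d/(2C_1)$. ∎
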